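# Following a Weighted Path in Convex Quadratic Optimization: An Iteration Bound That Discounts the Smallest Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted-path following methods for convex quadratic optimization (CQO) trace the curve $xz=t\omega^2$ through a strictly feasible starting point. Their known iteration bounds are at best $O(\nu L)$, where $\nu=\|\omega\|/\min(\omega)$ and $L=\log(2\|\omega\|^2/\epsilon)$. We show that, up to logarithms, the smallest weight can be replaced by the mean $\sum_j2^{-j}\omega_j$ of the weights taken in increasing order. With $\Lambda=\|\omega\|/\sum_j2^{-j}\omega_j$, a high-order predictor-corrector algorithm that stays in a narrow neighborhood of the path needs $O(\min\{\nu,\Lambda\log^5\nu\}L)$ iterations. Each iteration uses two factorizations and $O(\log\nu)$ solves. A bounded number of very small weights therefore costs only a polylogarithmic factor. The bound holds for all monotone horizontal linear complementarity problems. In that class, and among methods whose polynomial arcs stay near the path, it is optimal up to powers of $\log\nu$ for every weight vector. This optimality holds for bounded $L$, and also when $\Lambda L\le2^{cn}$ for a small constant $c$. For CQO itself our lower bound is weaker: $\Lambda$ is replaced by a quantity between $\sqrt\Lambda/4$ and $\Lambda$.

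**Keywords** Convex quadratic optimization, Interior-point methods, Weighted path, High-order directions, Iteration complexity

**AMS 2010 subject classifications** 90C20, 90C33, 90C51, 90C60

## 1. Introduction

We study the convex quadratic optimization (CQO) problem

$$(\mathcal P)\qquad \min_x\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(\mathcal D)\qquad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $A\in\mathbb R^{m\times n}$ has rank $m$, and $n\ge2$.

A strictly feasible point is seldom close to the central path, but it always lies on the weighted path $xz=t\omega^2$ with $\omega=\sqrt{x^0z^0}$. Interior-point algorithms (IPAs) that follow this path were analyzed by Ding and Li [11], Jansen et al. [12] and Darvay [7]. Achache [1] treated CQO, and Achache and Khebchache [2] treated monotone linear complementarity problems (LCPs). Moussaoui and Achache [18, Theorem 3.2] used the direction induced by the function $t^{3/2}$. For normalized weights they obtained $O(\sqrt n\,\sigma_C(\omega)\log(n/\epsilon))$ iterations, where $\sigma_C(\omega)=\max(\omega)/\min(\omega)$. The best bound that we know for following a given weighted path comes from target-following analyses (see Chua [6]), and has

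$$\nu:=\frac{\|\omega\|}{\min(\omega)}\le\sqrt n\,\sigma_C(\omega)$$

in place of $\sqrt n\,\sigma_C(\omega)$. All these bounds are inversely proportional to the smallest weight, so one nearly vanishing product $x_i^0z_i^0$ ruins them.

The purpose of this paper is to determine how the cost of following the path depends on the whole weight vector. Number the coordinates so that $\omega_1\le\dots\le\omega_n$, set $\omega_i:=\omega_n$ for $i>n$, and define

$$\Lambda:=\frac{\|\omega\|}{\sum_{j\ge1}2^{-j}\omega_j},\qquad L:=\log\frac{2\|\omega\|^2}{\epsilon}\quad(0<\epsilon\le\|\omega\|^2).\tag{1}$$

Then $1\le\Lambda\le\nu$. Theorem 3.1 gives an algorithm that stays inside the neighborhood used in [18] and stops after

$$O\big(\min\{\nu,\ \Lambda\log^5\nu\}\,L\big)$$

iterations, each with two factorizations and $O(\log\nu)$ solves. For example, if one weight equals $1$ and the others equal $\sigma$, the earlier factor $\sqrt n\,\sigma$ falls to $\sqrt n\log^3(n\sigma)$ (Corollary 3.1).

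Theorem 4.1 shows that $\Lambda$ is the correct quantity. For every $\omega$ there is a monotone horizontal LCP on which any curve near the path that reduces the gap by a sufficiently large constant factor has total degree $\Omega(\Lambda)$. The lower bound becomes $\Omega(\Lambda L)$ as long as $\Lambda L\le2^{cn}$. Within CQO we prove these lower bounds only with a smaller quantity $\Lambda_2\ge\sqrt\Lambda/4$ in place of $\Lambda$.

Like the theorem of [18], these results concern methods that follow the prescribed path. A method that may abandon it can first move to the central path, and then needs $O(\sqrt n(\log\sigma_C(\omega)+L))$ iterations in total [6, 12]. We do not improve that bound. Nor do we improve the bounds of Lee and Sidford [14], who change the weights during the run, or those of Ma, Végh and Vladu [15], which concern the handicap of sufficient LCPs.

Several ingredients are borrowed.

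- The power series directions are due to Monteiro, Adler and Resende [17], and the predictor-corrector scheme to Mizuno, Todd and Ye [16].
- Treating the path as one branch of an algebraic curve follows [8, 9]. For linear optimization (LO), the fact that all branches are real over real parameter values goes back to Varchenko [20].
- Our examples adapt the folding construction of Ben-Tal and Nemirovski [5], and are related to Murty's exponential LCP [19].
- Counting the segments of a curve near the path is the approach of [3, 4]. Repeated constraints, which act as weights, were used in [10] to bend the central path.

The new step in the upper bound is a local count of singularities. On a complex disc whose radius is set by $\omega_{k+1}$, a slightly regularized path belongs to a covering with at most $2^k$ sheets, whatever the value of $n$. This limits the number of places where short steps can occur.

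Products, quotients and roots of vectors are taken componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $u^*$ is the conjugate transpose of $u$. We write $\Phi(x,z):=xz$. The complexification of a real affine space $\mathcal F$ is $\mathcal F_{\mathbb C}$. Logarithms without a subscript are natural, and arithmetic is exact. Implied constants are absolute unless stated otherwise.

Section 2 describes the algorithm, and Section 3 proves the iteration bound. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. A high-order weighted-path following IPA for CQO

### 2.1. The weighted path

Let $\mathcal F$ be the set of pairs $(x,z)$ with $Ax=b$ and $A^Ty+z-Qx=c$ for some $y$. The vector $y$ is determined by $(x,z)$, so we omit it. The set $\mathcal F$ is an affine subspace of $\mathbb R^{2n}$, and its direction space $\mathcal L$ satisfies

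$$\dim\mathcal L=n,\qquad \Delta x^T\Delta z\ge0\quad\text{for all }(\Delta x,\Delta z)\in\mathcal L.\tag{2}$$

We use no other property of CQO. For an arbitrary affine space satisfying (2), the problem of finding $(x,z)\in\mathcal F$ with $x,z\ge0$ and $xz=0$ is a *monotone horizontal LCP*.

We assume the interior-point condition (IPC) that $\mathcal F$ contains a positive point. Then, for $\omega>0$ and $t>0$, the system

$$(x,z)\in\mathcal F,\qquad xz=t\omega^2$$

has exactly one positive solution [13]. These solutions form the weighted path. Note that $\nu\ge\sqrt n\ge\sqrt2$.

### 2.2. The search directions

At a positive point $(x,z)\in\mathcal F$, all our directions solve a Newton system

$$(\Delta x,\Delta z)\in\mathcal L,\qquad z\Delta x+x\Delta z=r.\tag{3}$$

The *corrector* uses $r=t\omega^2-xz$.

The *predictor* has order $p:=\lceil2\log_2(5\nu)\rceil$. For $j=1,\dots,p$, let $(x^{(j)},z^{(j)})$ solve (3) with $r=-r^{(j)}$, where

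$$r^{(1)}:=xz,\qquad r^{(j)}:=\sum_{\substack{i+l=j\\1\le i,l\le p}}x^{(i)}z^{(l)}\quad(2\le j\le2p).$$

These $p$ systems have the same matrix. The arc $\hat x(\alpha)=x+\sum_{j=1}^p\alpha^jx^{(j)}$, $\hat z(\alpha)=z+\sum_{j=1}^p\alpha^jz^{(j)}$ lies in $\mathcal F$ and satisfies

$$\hat x(\alpha)\hat z(\alpha)=(1-\alpha)xz+\sum_{j=p+1}^{2p}\alpha^jr^{(j)}.\tag{4}$$

### 2.3. The proximity measure

We measure the distance to the path by

$$\delta(x,z;t):=\frac1{t\omega_1}\left\|\frac{xz-t\omega^2}{\omega}\right\|.$$

For a positive point with $\delta<1$, and $v:=\sqrt{xz}$, this gives

$$(1-\delta)t\omega^2\le xz\le(1+\delta)t\omega^2,\qquad \frac1{\min(v)}\left\|\frac{xz-t\omega^2}{v}\right\|\le\frac\delta{1-\delta}.\tag{5}$$

The measure of [18] is $\|v^{-2}(\bar\omega^3-v^3)\|/\min(\bar\omega)$ with $\bar\omega=\sqrt t\,\omega$. Since

$$\frac{\bar\omega^3-v^3}{v^2}=\frac{\bar\omega^2-v^2}{\bar\omega}\left(\frac{\bar\omega^2}{v^2}+\frac{\bar\omega}{\bar\omega+v}\right),$$

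that measure is at most $3\delta$ when $\delta\le1/10$. Hence the region $\delta\le1/10$ lies inside the neighborhood of [18].

### 2.4. The generic algorithm

The step size $\theta$ is required to satisfy

$$\sum_{j=p+1}^{2p}\theta^j\left\|\frac{r^{(j)}}{\omega}\right\|\le\frac{t\omega_1}{40}.\tag{6}$$

> **Algorithm 1**
>
> **Input:** an accuracy $\epsilon>0$; weights $\omega>0$; a positive point $(x^0,z^0)\in\mathcal F$ with $\delta(x^0,z^0;1)\le1/100$ (default $\omega=\sqrt{x^0z^0}$).
>
> Set $(x,z):=(x^0,z^0)$ and $t:=1$.
>
> **while** $x^Tz>\epsilon$ **do**
> - Compute $(x^{(j)},z^{(j)})$ for $j=1,\dots,p$.
> - Let $\theta$ be the largest of $\frac12,\frac14,\frac18,\dots$ that satisfies (6).
> - Set $(x,z):=(\hat x(\theta),\hat z(\theta))$ and $t:=(1-\theta)t$.
> - Solve (3) with $r=t\omega^2-xz$, and set $(x,z):=(x+\Delta x,z+\Delta z)$.
>
> **endwhile**

An iteration needs two factorizations and $p+1$ solves. With the default weights, every strictly feasible point is a valid start.

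## 3. Convergence analysis

Let $\xi=(x,z)$ be a positive vector and $v=\sqrt{xz}$. For $\Delta=(\Delta x,\Delta z)\in\mathbb C^{2n}$ put $d_x=v\Delta x/x$, $d_z=v\Delta z/z$ and

$$\|\Delta\|_\xi:=\big(\|d_x\|^2+\|d_z\|^2\big)^{1/2},\qquad |\Delta|_\xi:=\max\left\{\left\|\frac{\Delta x}x\right\|_\infty,\left\|\frac{\Delta z}z\right\|_\infty\right\}\le\frac{\|\Delta\|_\xi}{\min(v)}.$$

Let $J\Delta:=z\Delta x+x\Delta z=v(d_x+d_z)$. For $\Delta\in\mathcal L_{\mathbb C}$, applying (2) to the real and imaginary parts gives $\operatorname{Re}(d_x^*d_z)\ge0$. Hence

$$\|\Delta\|_\xi\le\|J\Delta/v\|\qquad(\Delta\in\mathcal L_{\mathbb C}).\tag{7}$$

In particular $J:\mathcal L_{\mathbb C}\to\mathbb C^n$ is bijective, and (3) has a unique solution.

We first check that the algorithm is well defined.

**Lemma 3.1.** *If an iteration starts at a positive point with $\delta\le1/100$, it ends at such a point. All points of its predictor arc and corrector segment are positive and have $\delta\le1/10$, where $t$ is read as $(1-\alpha)t$ along the arc.*

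*Proof.* For $0\le\alpha\le\theta\le1/2$, (4) and (6) give

$$\delta(\hat x(\alpha),\hat z(\alpha);(1-\alpha)t)\le\frac1{100}+\frac1{40(1-\alpha)}\le\frac1{10}.$$

Now let $\delta\le1/10$ be the proximity before the corrector. By (5) and (7),

$$\|\Delta x\Delta z\|\le\tfrac12\|\Delta\|_\xi^2\le\frac{\delta^2t\omega_1^2}{2(1-\delta)}\le\delta^2t\omega_1^2.$$

After a corrector step of length $\alpha\in[0,1]$, the residual is $(1-\alpha)(xz-t\omega^2)+\alpha^2\Delta x\Delta z$. So the proximity is at most $(1-\alpha)\delta+\alpha^2\delta^2$. This is at most $1/10$, and at most $1/100$ when $\alpha=1$. No product $x_iz_i$ vanishes on either curve, so positivity follows by continuity. ∎

The next lemma turns approximate complex solutions into exact ones. Put $U_\xi:=\{\eta\in\mathbb C^{2n}:|\eta-\xi|_\xi\le1/4\}$.

**Lemma 3.2.** *Let $\xi$ be any positive vector, and let $\mathcal L$ be any subspace satisfying (2).*

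*(a) The map $\Phi$ is injective on the intersection of $U_\xi$ with any translate of $\mathcal L_{\mathbb C}$.*

*(b) Suppose that $|\eta-\xi|_\xi\le1/8$ and that $g\in\mathbb C^n$ satisfies*

$$\varrho:=\frac{\|(g-\Phi(\eta))/v\|}{\min(v)}\le\frac1{16}.$$

*Then there is $\Delta\in\mathcal L_{\mathbb C}$ with $\Phi(\eta+\Delta)=g$ and $|\Delta|_\xi\le2\varrho$. It is real if $\eta$ and $g$ are real. It depends holomorphically on a parameter if $\eta$ and $g$ do.*

*Proof.* Let $\eta',\eta''\in U_\xi$ have midpoint $(\bar x,\bar z)$ and difference $\Delta=\eta'-\eta''$. Then $\Phi(\eta')-\Phi(\eta'')-J\Delta=(\bar z-z)\Delta x+(\bar x-x)\Delta z$, so

$$\big\|(\Phi(\eta')-\Phi(\eta'')-J\Delta)/v\big\|\le\tfrac14(\|d_x\|+\|d_z\|)\le\tfrac12\|\Delta\|_\xi.$$

Together with (7), this proves (a).

It also shows that $T(\Delta):=\Delta+J^{-1}(g-\Phi(\eta+\Delta))$ is a $\frac12$-contraction on the ball $\|\Delta\|_\xi\le\min(v)/8$ of $\mathcal L_{\mathbb C}$. Since $\|T(0)\|_\xi\le\varrho\min(v)$, the map $T$ preserves this ball, and its fixed point has norm at most $2\varrho\min(v)$. The iterates $T^l(0)$ are polynomials in $(\eta,g)$ with real coefficients, and they converge uniformly. This proves (b). ∎

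Let $\xi=(x,z)$ be the point at which an iteration starts. Call $R\in(0,1]$ *admissible* if there is a holomorphic map $\alpha\mapsto\xi(\alpha)\in U_\xi\cap\mathcal F_{\mathbb C}$ on the disc $|\alpha|<R$ with $\Phi(\xi(\alpha))=(1-\alpha)xz$.

**Lemma 3.3.** *If $R$ is admissible, then $\theta>R/4$. In every iteration, $\theta\ge1/(65\nu)$.*

*Proof.* Lemma 3.2(a) gives $\xi(0)=\xi$. Comparing powers of $\alpha$ shows that the Taylor coefficients of $\xi(\alpha)$ of orders $1,\dots,p$ are the vectors $(x^{(j)},z^{(j)})$. Cauchy's estimates give $|(x^{(j)},z^{(j)})|_\xi\le R^{-j}/4$. Therefore $|r^{(j)}|\le\frac p{16}R^{-j}xz$ componentwise for $j>p$.

For any step size at most $R/2$, the left side of (6) is thus at most

$$\frac p{16}2^{-p}\|xz/\omega\|\le\frac p8\,2^{-p}\nu\,t\omega_1\le\frac{t\omega_1}{40},$$

because $p2^{-p}\le2^{-p/2}\le1/(5\nu)$. Hence $\theta>R/4$.

Lemma 3.2(b), with $\eta=\xi$ and $g=(1-\alpha)xz$, shows that $\min(v)/(16\|v\|)$ is admissible. The second claim now follows from (5). ∎

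The bound $\theta\ge1/(65\nu)$ recovers the known estimate. To improve on it, we show that short steps are rare. Fix $k$ with $1\le k<n$, and put

$$\gamma:=\omega_{k+1}/\|\omega\|.$$

A *stage* begins at an iterate with parameter $t_0$ and consists of all iterations that start with $t>(1-\gamma/8)t_0$.

Apart from the stopping test, the algorithm and (2) are invariant under the substitution

$$(x,z,\omega,t)\mapsto(\chi Dx,\ \chi D^{-1}z,\ \chi\sqrt{t_0}\,\omega,\ t/t_0),$$

where $\chi>0$ and $D$ is a positive diagonal matrix. So, in analyzing one stage, we may assume that $t_0=1$, $\omega_1=1$, $\|\omega\|=\nu$, and that the first iterate has the form $(a,a)$.

Let $\xi=(x,z)$ start an iteration of the stage. From $(x-a)^T(z-a)\ge0$ and (5) we get $a^T(x+z)\le2.02\nu^2$. We also have $a_i\ge0.99$ and $x_iz_i\ge3/4$. Hence

$$1/B\le x_i,z_i\le B,\qquad B:=4\nu^2.\tag{8}$$

We now introduce a regularized problem, which is used only in the analysis. Put

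$$\lambda:=10^{-4}B^{-3},\qquad\mu:=\lambda/2,\qquad H:=10\nu/\mu,\qquad P(x,z):=(x+\lambda z,\ z+\lambda x).$$

Then $\log H=O(\log\nu)$. For $\xi$ as in (8) and any $\eta\in\mathbb C^{2n}$ with $\|\eta\|_\infty\le2B$,

$$|P\eta-\eta|_\xi\le10^{-4},\qquad\frac{\|(\Phi(P\eta)-\Phi(\eta))/v\|}{\min(v)}\le4\cdot10^{-4}.\tag{9}$$

Indeed, the first quantity is at most $2\lambda B^2$. For the second, each entry of $\Phi(P\eta)-\Phi(\eta)$ has modulus at most $12\lambda B^2$, while $\sqrt n\le B/4$ and $\min(v)^2\ge3/4$.

If $\Delta\in\mathcal L$ and $(u,w)=P\Delta$, then $u^Tw\ge\lambda\|\Delta\|^2\ge\mu(\|u\|^2+\|w\|^2)$. Therefore

$$\operatorname{Re}(u^*w)\ge\mu(\|u\|^2+\|w\|^2)\qquad\text{for all }(u,w)\in P\mathcal L_{\mathbb C}.\tag{10}$$

It follows that $P\mathcal F$ is a graph $z=Mx+q$ with real data, where $\|M\|\le1/\mu$ and $\operatorname{Re}(u^*Mu)\ge\mu\|u\|^2$. We study the complex solutions $\zeta=(x,z)$ of

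$$z=Mx+q,\qquad xz=s\omega^2,\qquad s\in\mathbb D:=\{s\in\mathbb C:|s-1|<\gamma/2\}.\tag{11}$$

**Lemma 3.4.** *The solutions of (11) have the following properties.*

*(a) $1/H\le|x_i|,|z_i|\le H$ for all $i$.*

*(b) For $i>k$, we have $\operatorname{Re}(x_i/\sqrt s)\ne0$ and $\operatorname{Re}(z_i/x_i)>0$.*

*(c) If $s$ is real, every solution is real, and distinct solutions have distinct sign vectors of $x$.*

*Proof.* (a) Write $P(a,a)=(a',a')$, so that $\|a'\|\le1.01\nu$. Let $d$ be the Euclidean distance from $\zeta$ to this point. By (10),

$$\mu d^2\le\operatorname{Re}(x^*z)-a'^T\operatorname{Re}\big((x-a')+(z-a')\big)-\|a'\|^2\le2\nu^2+2\nu d.$$

Hence $d\le4\nu/\mu$, and every coordinate has modulus at most $5\nu/\mu=H/2$. The lower bound follows from $|x_iz_i|\ge1/2$.

(b) Let $\varphi=\arg s$, and write $\arg x_i=\varphi/2+\psi_i$ and $\arg z_i=\varphi/2-\psi_i$. Then

$$\operatorname{Im}x_i\,\operatorname{Im}z_i=|s|\,\omega_i^2\big(\sin^2(\varphi/2)-\sin^2\psi_i\big).$$

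Since $M$ and $q$ are real, $\operatorname{Im}\zeta\in P\mathcal L$. These products therefore have a nonnegative sum, that is,

$$\sum_i\omega_i^2\sin^2\psi_i\le\|\omega\|^2\sin^2(\varphi/2).\tag{12}$$

Now $|\sin(\varphi/2)|\le|\sin\varphi|\le|s-1|<\gamma/2$. So $\sin^2\psi_i<1/4$ for $i>k$. This gives $\cos\psi_i\neq0$ and $\cos2\psi_i>0$, which is (b).

(c) For real $s$, (12) forces $\sin\psi_i=0$ for all $i$. If two solutions have the same sign vector, then

$$0\le(x-x')^T(z-z')=-s\sum_i\frac{\omega_i^2(x_i-x_i')^2}{x_ix_i'},$$

so they coincide. ∎

The following lemma is the main step. Its bound depends on $n$ only through $\log H$.

**Lemma 3.5.** *There is a set $\Sigma\subset\mathbb C\setminus\mathbb R$ of at most $5k2^k\log_2H$ points with the following property. If $1-\gamma/8<t\le1$, then any positive solution of (11) at $s=t$ extends to a holomorphic solution on the disc*

$$|s-t|<\rho(t):=\min\{\gamma/8,\ \operatorname{dist}(t,\Sigma)\}.$$

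*Proof.* At a solution $\zeta$, the Jacobian of $x\mapsto x(Mx+q)$ is $\operatorname{diag}(x)W$, where $W:=M+\operatorname{diag}(z/x)$. Partition $W$ into blocks according to $i\le k$ and $i>k$.

By Lemma 3.4(b), $\operatorname{Re}(u^*W_{22}u)\ge\mu\|u\|^2$, so $\|W_{22}^{-1}\|\le H$. The $k\times k$ Schur complement $S(\zeta):=W_{11}-M_{12}W_{22}^{-1}M_{21}$ therefore has norm at most $H+H^2+H^3\le H^4$.

If $s$ is real, then $z/x>0$ by Lemma 3.4(c), and so $\|W^{-1}\|\le H$. In that case $S^{-1}$ is a block of $W^{-1}$. We conclude that

$$|\det S|\le H^{4k}\ \text{ for all }s\in\mathbb D,\qquad|\det S|\ge H^{-k}\ \text{ for real }s\in\mathbb D.\tag{13}$$

Let $\Omega$ be the set of $s\in\mathbb D$ for which some solution has a singular Jacobian. By Chevalley's theorem, the projection of a complex algebraic set to $\mathbb C$ is finite or has finite complement. The set $\Omega$ is the part in $\mathbb D$ of such a projection, and it contains no real point. Hence it is finite.

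By Lemma 3.4(a) and the implicit function theorem, the solutions of (11) form a finite unbranched covering of the connected set $\mathbb D\setminus\Omega$. Let $Z(s)$ be the set of solutions with $\operatorname{Re}(x_i/\sqrt s)>0$ for all $i>k$. By Lemma 3.4(b), these signs cannot change along a continuous family of solutions. So $Z(s)$ has a constant number $N$ of elements on $\mathbb D\setminus\Omega$. Lemma 3.4(c), applied at $s=1$, gives $N\le2^k$.

The function

$$F(s):=\prod_{\zeta\in Z(s)}\det S(\zeta)$$

is single-valued and holomorphic on $\mathbb D\setminus\Omega$. By (13) it is bounded by $H^{4kN}$, so it extends holomorphically to $\mathbb D$. Also $|F|\ge H^{-kN}$ at real points. Let $\Sigma$ be the set of zeros of $F$ in $|s-1|\le\gamma/4$. Jensen's formula gives

$$|\Sigma|\le\log_2\frac{\sup|F|}{|F(1)|}\le5k2^k\log_2H.$$

Finally, take a positive solution at $t$. The implicit function theorem gives a power series solution $\zeta(s)$ through it. Suppose that its radius of convergence $\rho_0$ is smaller than $\rho(t)$. Then $|F|$ is bounded away from zero on $|s-t|\le\rho_0$.

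Inside this disc $\zeta(s)\in Z(s)$. So, by (13), $|\det S(\zeta(s))|$ is bounded away from zero, first off $\Omega$ and then everywhere by continuity. Consequently $W^{-1}$ is bounded, and so is $dx/ds=W^{-1}(\omega^2/x)$. Thus $\zeta(s)$ extends continuously to the closed disc, with a nonsingular Jacobian on the boundary. The implicit function theorem continues it across every boundary point, which contradicts the definition of $\rho_0$. ∎

We next transfer this information to the original problem.

**Lemma 3.6.** *An iteration of the stage that starts with parameter $t$ decreases $t$ by at least*

$$\max\left\{\frac{\rho(t)}{500\log H},\ \frac1{80\nu}\right\}.$$

*Proof.* Let $\xi=(x,z)$ be the starting point. Apply Lemma 3.2(b) to the subspace $P\mathcal L$, with $\eta=P\xi$ and $g=t\omega^2$. By (5) and (9), $\varrho\le1/99+4\cdot10^{-4}$. We obtain a positive solution $\zeta(t)$ of (11) with $|\zeta(t)-\xi|_\xi\le1/40$. Extend it by Lemma 3.5.

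For each of the $2n$ coordinates, the function $f(s)=\log(\zeta_i(s)/\zeta_i(t))$ is holomorphic on $|s-t|<\rho(t)$. It vanishes at $t$, and $\operatorname{Re}f\le2\log H$ by Lemma 3.4(a). Put $R:=\rho(t)/(100\log H)$. The Borel–Carathéodory inequality gives

$$|f(s)|\le\frac{2R}{\rho(t)-R}\cdot2\log H\le\frac1{20}\qquad(|s-t|\le R).$$

On this smaller disc, therefore, $|\zeta(s)-\xi|_\xi\le\frac{41}{40}e^{1/20}-1\le0.08$.

For $|\alpha|<R$ define $\eta(\alpha):=P^{-1}\zeta((1-\alpha)t)\in\mathcal F_{\mathbb C}$. Then $\|\eta(\alpha)\|_\infty\le1.08B/(1-\lambda)\le2B$, and (9) gives $|\eta(\alpha)-\xi|_\xi\le1/8$. With $g=(1-\alpha)xz$ we have

$$g-\Phi(\eta)=(1-\alpha)(xz-t\omega^2)+\big(\Phi(P\eta)-\Phi(\eta)\big).$$

Hence $\varrho\le2/99+4\cdot10^{-4}<1/16$. Lemma 3.2(b), now applied to $\mathcal L$, shows that $R$ is admissible. The decrease of $t$ is $\theta t\ge7\theta/8$, so the claim follows from Lemma 3.3. ∎

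**Lemma 3.7.** *A stage has $O(k2^k\log^3\nu)$ iterations.*

*Proof.* If some iterations start in an interval of length $I$, and each decreases $t$ by at least $h$, then there are at most $1+I/h$ of them. We combine this observation with Lemma 3.6.

At most $1+500\log H$ iterations have $\rho(t)=\gamma/8$. Every other iteration has $\rho(t)=|t-\varsigma|<1$ for some $\varsigma\in\Sigma$. Fix $\varsigma$.

- Those with $|t-\varsigma|<1/\nu$ start in an interval of length $2/\nu$, so there are at most $161$.
- For an integer $j$ with $0\le j\le\log_2\nu$, those with $2^j/\nu\le|t-\varsigma|<2^{j+1}/\nu$ start in an interval of length $2^{j+2}/\nu$. So there are at most $1+2000\log H$.

The total is $O(\log H+|\Sigma|\log\nu\log H)=O(k2^k\log^3\nu)$. ∎

**Theorem 3.1.** *Consider a CQO problem, or any monotone horizontal LCP. Let $0<\omega_1\le\dots\le\omega_n$ and $0<\epsilon\le\|\omega\|^2$. Suppose that a positive feasible point with $\delta(x^0,z^0;1)\le1/100$ is given. Then Algorithm 1 stays in the region $\delta\le1/10$ and returns a strictly feasible point with $x^Tz\le\epsilon$. Its number of iterations is $O(\nu L)$. For every $1\le k<n$, this number is also*

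$$O\left(k\,2^k\,\frac{\|\omega\|}{\omega_{k+1}}\,(\log\nu)^3\,L\right).\tag{14}$$

*In particular, it is*

$$O\big(\min\{\nu,\ \Lambda\log^5\nu\}\,L\big).$$

*Proof.* Lemma 3.1 gives the statements on feasibility and proximity. By (5), the algorithm has stopped once $t\le e^{-L}$. So Lemma 3.3 gives the bound $O(\nu L)$.

Each stage multiplies $t$ by at most $1-\gamma/8$, so there are at most $\lceil8L/\gamma\rceil$ stages. Lemma 3.7 now gives (14).

For the last claim, let $j_1=\lceil\log_2\nu\rceil$, and let $j_0$ maximize $2^{-j}\omega_j$ over $1\le j\le j_1$. Then $j_0\le n$. Since $\sum_{j>j_1}2^{-j}\omega_j\le2^{-j_1}\nu\omega_1\le\omega_1$, we have

$$\sum_{j\ge1}2^{-j}\omega_j\le(j_1+2)\,2^{-j_0}\omega_{j_0},\qquad\text{that is,}\qquad2^{j_0}\frac{\|\omega\|}{\omega_{j_0}}\le(j_1+2)\Lambda.$$

If $j_0=1$, use the bound $O(\nu L)$. Otherwise use (14) with $k=j_0-1<j_1$. ∎

The algorithm does not need to know $k$ or $\Lambda$.

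**Corollary 3.1.** *In Theorem 3.1, suppose that $\omega_n\le C\omega_{k+1}$ for some $1\le k<n$, with no condition on the $k$ smallest weights. Then Algorithm 1 needs*

$$O\big(C\,k2^k\sqrt n\,\log^3(n\sigma_C(\omega))\,L\big)$$

*iterations.*

*Proof.* Insert $\|\omega\|\le C\sqrt n\,\omega_{k+1}$ and $\nu\le\sqrt n\,\sigma_C(\omega)$ into (14). ∎

Table 1 compares the orders of the earlier factor $\nu$ and the new factor $\Lambda$.

| Weights | $\nu$ | $\Lambda$ |
|---|---|---|
| one weight $1$, the others $\sigma\ge1$ | $\sqrt n\,\sigma$ | $\sqrt n$ |
| $k$ weights $1$ with $1\le k\le n/2$, the others $\sigma\ge1$ | $\sqrt n\,\sigma$ | $\sqrt n\min\{\sigma,2^k\}$ |
| $\omega_i=a^i$ with $a\ge3$ | $a^{n-1}$ | $2^n$ |

Table 1. Orders of magnitude of $\nu$ and $\Lambda$.

## 4. Worst-case examples

We now show that the discount $2^{-j}$ in (1) is the right one for every weight vector. For $K\ge1$, consider the wide neighborhood

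$$\mathcal N_K:=\left\{(x,z)\in\mathcal F:\ x,z>0,\ \ x_iz_i\le K\frac{\omega_i^2}{\|\omega\|^2}\,x^Tz\ \text{ for all }i\right\}.$$

A *tracing curve* is a continuous curve in $\mathcal N_K$, made of finitely many polynomial arcs, that starts with $x^Tz\ge\|\omega\|^2/2$ and ends with $x^Tz\le\epsilon$. Its *cost* is the sum of the degrees of its arcs.

By Lemma 3.1 and (5), Algorithm 1 produces a tracing curve in $\mathcal N_{11/9}$, at cost at most $p+1$ per iteration. The next lemma shows that ordinary Newton steps also fit this model, at cost one each.

**Lemma 4.1.** *Suppose that a step from $(x,z)$ to $(x_+,z_+)$ has both ends in $\mathcal N_K$, and that $r=z\Delta x+x\Delta z$ satisfies $-xz\le r\le Cxz$ for some $C\ge0$. Then the whole segment lies in $\mathcal N_{(C+2)K}$.*

*Proof.* At step length $\alpha\in[0,1]$, the vector of products is

$$(1-\alpha)xz+\alpha(1-\alpha)(xz+r)+\alpha^2x_+z_+.$$

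It lies between $(1-\alpha)xz+\alpha^2x_+z_+$ and $C+2$ times that vector. ∎

The lemma covers the directions of [1, 7, 18], as long as the products stay within constant factors of their targets.

For $\ell\in\{1,2\}$ define

$$\Lambda_\ell:=\frac{\|\omega\|}{\sum_{j\ge1}2^{-j}\omega_{\ell j}}.$$

Thus $\Lambda_1=\Lambda$. From $\omega_{2j}\le\|\omega\|\min\{4^j/\Lambda,1\}$ we obtain $\sum_j2^{-j}\omega_{2j}\le4\|\omega\|/\sqrt\Lambda$. Hence

$$\sqrt\Lambda/4\le\Lambda_2\le\Lambda.\tag{15}$$

**Theorem 4.1.** *Let $0<\omega_1\le\dots\le\omega_n$, $K\ge1$ and $0<\epsilon\le\|\omega\|^2/32$. For $\ell=1$ there is a monotone horizontal LCP, and for $\ell=2$ there is an LO problem (a CQO problem with $Q=0$), that has $n$ complementary pairs, satisfies the IPC and has the following properties.*

*(a) Every tracing curve costs at least $\Lambda_\ell/(200\sqrt K)$.*

*(b) If $\Lambda_\ell L\le2^{n/(128K)}$, every tracing curve costs at least $\Lambda_\ell L/(200\sqrt K)$.*

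*Proof.* **Choice of parameters.** Put $G=\|\omega\|^2/2$ and $L_0=\log(G/\epsilon)$. Then $L_0\ge\log16$ and $L_0\ge2L/3$. Let $k$ be the largest integer such that

$$2^k\le\frac{\Lambda_\ell L_0}{32\sqrt K}\qquad\text{and}\qquad64K\sum_{1\le i\le\ell k}\omega_i^2\le\|\omega\|^2.\tag{16}$$

We claim that it suffices to force a cost of at least $2^{k-1}$. If $k+1$ violates the first condition, then $2^{k-1}>\Lambda_\ell L_0/(128\sqrt K)$, which gives both (a) and (b). If $k+1$ violates the second, then

$$\sum_{j\ge1}2^{-j}\omega_{\ell j}\ge2^{-k-2}\sum_{i\le\ell(k+1)}\omega_i>2^{-k-2}\frac{\|\omega\|}{8\sqrt K}.$$

So $2^{k-1}>\Lambda_\ell/(64\sqrt K)$, which gives (a). In this case we also have $\ell(k+1)>n/(64K)$, because the weights are increasing. Thus $2^{k-1}>2^{n/(128K)}/4$, which gives (b).

Every tracing curve costs at least one, so we may assume $k\ge1$. Note that (16) implies $\ell k<n$. Put $R_0=0$ and, for $1\le j\le k$,

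$$\eta_j=8\sqrt K\,\frac{\omega_{\ell j}}{\|\omega\|},\qquad\kappa_j=R_{j-1}+\eta_j,\qquad R_j=2R_{j-1}+\eta_j.$$

By (16), $\eta_j\le1$ and $R_k=\sum_{j\le k}2^{k-j}\eta_j\le8\sqrt K\,2^k/\Lambda_\ell\le L_0/4$.

**Chains.** A *chain* consists of real numbers $f_j,g_j$ $(0\le j\le k)$ and $u_j,w_j$ $(1\le j\le k)$ such that

$$f_j=\alpha_j+u_j,\qquad g_j=\alpha_j+w_j,\qquad\beta_j=\alpha_j+u_j+w_j,$$

where $\alpha_j:=e^{-\kappa_j/2}g_{j-1}$ and $\beta_j:=e^{\kappa_j/2}f_{j-1}$. Chains form a linear space of dimension $k+2$, with coordinates $f_0,g_0,u_1,\dots,u_k$.

For two chains, the second marked by primes, put $E_j:=f_jg_j'+g_jf_j'$. Expanding gives

$$E_{j-1}=\alpha_j\beta_j'+\beta_j\alpha_j',\qquad E_j=E_{j-1}+u_jw_j'+w_ju_j'.\tag{17}$$

Let $h=(G\epsilon)^{1/4}$. Taking $f_0=g_0>0$ and $u_j=w_j$ for all $j$ produces a chain with positive entries, which can be scaled so that $g_k=h$. This chain gives the IPC in both examples below. It also shows that the equations $g_k=h$ and $g_k'=h$ each lower the dimension by one.

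**Example 1 $(\ell=1)$.** Let $\mathcal F$ consist of the pairs $(x,z)$ for which some chain with $g_k=h$ satisfies

$$x_j=u_j,\quad z_j=w_j\quad(j\le k),\qquad\sum_{i>k}x_i=f_0,\qquad z_i=g_0\quad(i>k).$$

The chain is determined by $(x,z)$, and $\dim\mathcal F=(k+1)+(n-k-1)=n$. In this example the primed chain is taken to be the same chain. By (17), $x^Tz=E_k/2=hf_k$. Directions satisfy the same equations with $h=0$, so $\Delta x^T\Delta z=0$. Hence (2) holds.

**Example 2 $(\ell=2)$.** Let $x$ range over the vectors for which some chain with $g_k=h$ satisfies

$$x_{2j-1}=u_j,\quad x_{2j}=w_j\quad(j\le k),\qquad\sum_{i>2k}x_i=f_0+g_0.$$

Independently, let $z$ range over the vectors for which some chain with $g_k'=h$ satisfies

$$z_{2j-1}=w_j',\quad z_{2j}=u_j'\quad(j\le k),\qquad z_i=f_0'=g_0'\quad(i>2k).$$

Both chains are determined by $(x,z)$. For the first, note that $f_0+g_0$ and $u_1+w_1=\beta_1-\alpha_1$ determine $f_0$ and $g_0$. The two affine spaces therefore have dimensions $n-k$ and $k$.

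By (17), $x^Tz=E_k=h(f_k+f_k')$, and the same identity with $h=0$ shows that the two direction spaces are orthogonal. So these are the primal and dual affine spaces of an LO problem with $m=k$.

**Estimates in $\mathcal N_K$.** Consider a point of $\mathcal N_K$ in either example. Since $\frac\ell2E_0=\sum_{i>\ell k}x_iz_i$, (16) and (17) give

$$E_j\ge E_0\ge\tfrac12x^Tz>0,\qquad u_jw_j'+w_ju_j'\le\frac{\eta_j^2}{32}\,x^Tz.\tag{18}$$

All entries of the primed chain are positive, by induction from $f_0',g_0'>0$. In Example 2 we have in addition

$$|\log(f_j'/g_j')|\le R_j,\qquad\eta_j\le\log(\beta_j'/\alpha_j')\le R_j.\tag{19}$$

Indeed, the first inequality holds for $j=0$. If it holds for $j-1$, then $\log(\beta_j'/\alpha_j')=\kappa_j+\log(f_{j-1}'/g_{j-1}')$ lies in $[\eta_j,R_j]$. Since $f_j'$ and $g_j'$ lie between $\alpha_j'$ and $\beta_j'$, the first inequality then holds for $j$.

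Call the point *high at level $j$* if $f_j\ge e^{R_j}g_j$, and *low at level $j$* if $g_j\ge e^{R_j}f_j$. We need three facts for $j\ge1$.

(i) *High at level $j$ implies $u_j>w_j$, and low at level $j$ implies $u_j<w_j$.* Since $E_j>0$, at least one of $f_j,g_j$ is positive. The claim follows from $R_j>0$ and $f_j-g_j=u_j-w_j$.

(ii) *A point that is high or low at level $j$ is high at level $j-1$.* We have $\alpha_j\le f_j,g_j\le\beta_j$, so $\beta_j\ge e^{R_j}\alpha_j$. This says that $f_{j-1}\ge e^{R_j-\kappa_j}g_{j-1}=e^{R_{j-1}}g_{j-1}$.

(iii) *If $u_j=w_j$, the point is low at level $j-1$.* By (17) and (18), $\beta_j>0$ and $x^Tz\le2E_{j-1}\le4\beta_j\beta_j'$. Since $u_j=w_j$,

$$(\beta_j-\alpha_j)(\beta_j'-\alpha_j')=2(u_jw_j'+w_ju_j')\le\frac{\eta_j^2}4\,\beta_j\beta_j'.$$

Suppose that $\beta_j>e^{\eta_j}\alpha_j$. Then $1-\alpha_j/\beta_j>1-e^{-\eta_j}\ge\eta_j/2$. Also $1-\alpha_j'/\beta_j'\ge\eta_j/2$, because the chains coincide in Example 1, and by (19) in Example 2. This contradicts the last display. Hence $\beta_j\le e^{\eta_j}\alpha_j$, which says that $g_{j-1}\ge e^{R_{j-1}}f_{j-1}$.

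**Counting.** At the start of a tracing curve, $x^Tz/h^2\ge e^{L_0/2}$. In Example 1 this ratio equals $f_k/g_k$. In Example 2, (19) gives $f_k/g_k\ge e^{L_0/2}-e^{L_0/4}\ge e^{L_0/4}$. So the starting point is high at level $k$. At the end of the curve, $f_k/g_k\le x^Tz/h^2\le e^{-L_0/2}$, so the end point is low at level $k$.

Call a parameter interval a *sweep at level $j$* if the curve is high at level $j$ at one end and low at the other. By (i), a sweep at level $j\ge1$ has an interior point with $u_j=w_j$. By (ii) and (iii), this point splits it into two sweeps at level $j-1$. The curve thus contains $2^{k-1}$ sweeps at level $1$ with disjoint interiors.

In each of these sweeps, take the first zero of $u_1-w_1$. This function is affine in $(x,z)$, and it does not vanish identically on the arc leading to that zero. An arc of degree $d$ accounts for at most $d$ such zeros. Hence the cost is at least $2^{k-1}$. ∎

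**Corollary 4.1.** *Fix $K\ge2$, and let the implied constants depend on $K$. Let $\epsilon\le\|\omega\|^2/32$, and assume that either $L$ is bounded by a constant or $\Lambda L\le2^{n/(128K)}$. Consider the least cost of a tracing curve that starts on the weighted path at $t=1$. For every $\omega$, the worst case of this cost is*

- *between $\Omega(\Lambda L)$ and $O(\Lambda L\log^6\nu)$ over monotone horizontal LCPs;*
- *between $\Omega(\Lambda_2L)$ and $O(\Lambda L\log^6\nu)$ over CQO problems.*

*Proof.* Combine Theorems 3.1 and 4.1 with (15) and $p=O(\log\nu)$. ∎

## 5. Conclusion

The cost of following a weighted path is governed by the mean $\sum_j2^{-j}\omega_j$ of the ordered weights, and not by the smallest weight. The factor $\sqrt n\,\sigma_C(\omega)$ of [18], and the sharper known factor $\nu$, can be replaced by $\min\{\nu,\Lambda\log^5\nu\}$, at the price of $O(\log\nu)$ solves per iteration. For monotone horizontal LCPs this is optimal up to logarithms for each weight vector, in the model and range of Corollary 4.1.

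For CQO, the gap between $\Lambda_2$ and $\Lambda$ remains open. It arises because Example 2 spends two complementary pairs on each fold. By (15), the two quantities are polynomially related. So, for CQO as well, a family of weight vectors admits tracing curves of cost polynomial in $n$, $\log\sigma_C(\omega)$ and $L$ exactly when $\Lambda$ is polynomially bounded in $n$ and $\log\sigma_C(\omega)$. We also do not know the best power of $\log\nu$, or whether first-order steps can achieve a bound like (14).

## REFERENCES

1. M. Achache, A weighted full-Newton step primal-dual interior point algorithm for convex quadratic optimization, Stat. Optim. Inf. Comput., 2: 21–32, 2014.
2. M. Achache and R. Khebchache, A full-Newton step feasible weighted primal-dual interior point algorithm for monotone LCP, Afrika Matematika, 26: 139–151, 2015.
3. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom., 2: 140–178, 2018.
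4. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810, 2022.
5. A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res., 26: 193–205, 2001.
6. C. B. Chua, Target following algorithms for semidefinite programming, Research Report CORR 2006-10, University of Waterloo, 2006.
7. Zs. Darvay, A weighted-path-following method for linear optimization, Studia Univ. Babeş-Bolyai Informatica, 47: 3–12, 2002.
8. J.-P. Dedieu, G. Malajovich and M. Shub, On the curvature of the central path of linear programming theory, Found. Comput. Math., 5: 145–171, 2005.
9. J. A. De Loera, B. Sturmfels and C. Vinzant, The central curve in linear programming, Found. Comput. Math., 12: 509–540, 2012.
10. A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program., 113: 1–14, 2008.
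11. J. Ding and T. Y. Li, An algorithm based on weighted logarithmic barrier functions for linear complementarity problems, Arabian J. Sci. Eng., 15: 679–685, 1990.
12. B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Ann. Oper. Res., 62: 197–231, 1996.
13. M. Kojima, N. Megiddo, T. Noma and A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer, 1991.
14. Y. T. Lee and A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.
15. H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
16. S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res., 18: 964–981, 1993.
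17. R. D. C. Monteiro, I. Adler and M. G. C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, Math. Oper. Res., 15: 191–214, 1990.
18. N. Moussaoui and M. Achache, A weighted-path following interior-point algorithm for convex quadratic optimization based on modified search directions, Stat. Optim. Inf. Comput., 10: 873–889, 2022.
19. K. G. Murty, Computational complexity of complementary pivot methods, Math. Programming Study, 7: 61–73, 1978.
20. A. Varchenko, Critical points of the product of powers of linear functions and families of bases of singular vectors, Compositio Math., 97: 385–401, 1995.
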